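# Completeness under Hypotheses and for Finite Composition Rules in Reachability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability Logic specifies the partial correctness of transition systems. Rusu and Nowak gave a proof system for it that is sound, compositional, and complete for goals without hypotheses. We show that it is incomplete for goals with hypotheses, and we present two stronger systems. The first is sound and complete under arbitrary sets of hypotheses, circular ones included. It proves exactly what holds in all refinements of a transition system or, equivalently, in all systems containing it as a component once an auxiliary variable is added. The second derives exactly the correct composition rules with finitely many premises and hypotheses. Finally, for finite sets of hypotheses, the first system contains every sound calculus that has the rules of Rusu and Nowak and is compositional with respect to components with an auxiliary variable. As in their work, assertions are arbitrary sets of states.

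## 1 Introduction

Reachability Logic (RL) [14] is a program logic whose rules do not depend on a programming language. Its formulas state that every terminating execution from one set of states visits another set. They therefore make sense over any transition system.

Rusu and Nowak [13] studied three proof systems for RL in this setting. The strongest is sound, and it proves every valid formula from the empty set of hypotheses. It is also compositional: if two formulas are proved on two components, each assuming the other, then both are provable on the whole system [13, Theorems 7–10].

These results leave three questions open. A component is verified under hypotheses about its surroundings: can all the consequences of these hypotheses be proved? The composition theorem is one correct way of assembling such proofs: what are the others? And can a sound proof system be more compositional still?

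**Contributions.** We answer these questions for arbitrary, possibly infinite, transition systems. As in [13], completeness is relative to having all sets of states as assertions.

- A seven-rule system is sound and complete under any set of hypotheses (Theorems 1 and 2). The semantics ranges over all refinements of the given system, or over all systems that have it as a component after the addition of an auxiliary variable. The system of [13] is incomplete in this sense, already on its own greatest-common-divisor example (Example 3).
- Proofs transfer between transition systems exactly along refinements (Theorem 3). The composition theorem of [13] extends to refinements and to arbitrary families of formulas (Theorem 4).
- With five more rules, *every* correct composition rule with finitely many premises and hypotheses is derivable (Theorem 5). This requires a linearity rule, which does not follow from the other rules.
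- For finite sets of hypotheses, the seven-rule system gives the greatest extension of the system of [13] that is sound and compositional with respect to components with an auxiliary variable (Theorem 6).

**Related Work.** The closest work is [13]; our comparisons and theorem numbers refer to its 2019 version. Most of our rules are adapted from it. Having two kinds of hypotheses in one sequent, and letting the use of a trusted hypothesis count as progress, both come from all-path RL [14]. The completeness theorem there concerns goals without hypotheses. Parameterised coinduction [4] and its relative for program verification [9] also support reasoning with coinductive assumptions.

For finitely many states and no circular hypotheses, our entailment relation turns out to be a known combinatorial one. It is implication between AND/OR precedence constraints [8], or between Horn rules representing an antimatroid [6, 15], and it is decidable in linear time [8, 15]. We claim no novelty for that combinatorial core. In particular, the concatenation argument of Lemma 7 corresponds to the closure of antimatroids under unions.

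The induction behind Theorem 4 is the usual one for circular reasoning [2, 7]. Refinement maps and auxiliary variables are classical [1, 10]. Kozen and Tiuryn [5] studied completeness for rules in propositional Hoare logic, and our linearity rule is modelled on Dummett's axiom [3]. Our sequents can be expressed in finite-trace temporal logic, which has a complete coinductive axiomatisation [12]. Proofs in that logic use nested temporal formulas, whereas ours stay within RL.

**Organisation.** Section 2 defines sequents and refinements. Sections 3 and 4 present the two proof systems. Section 5 compares them with [13] and proves maximality. Section 6 gives two lower bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Reachability Formulas and Sequents

Let $\mathcal S=(S,\to)$ be a transition system. A state is *final* if it has no successor. For $p\subseteq S$, we write $\partial p$ for the set of successors of states of $p$.

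A *word* is a nonempty finite sequence of states, and its *head* is its first letter. Suffixes are nonempty and include the word itself. A *path* is a word $s_0\cdots s_n$ with $s_0\to\cdots\to s_n$ and $s_n$ final. Infinite paths satisfy every formula in the semantics of [13], so we ignore them.

A *formula* $l\Rightarrow r$ is a pair of subsets of $S$. A word *satisfies* it if its head is outside $l$ or one of its letters is in $r$. Otherwise the word *violates* it.

**Definition 1 (Sequent, validity).** A *sequent* $H\triangleright\varphi$ consists of a formula $\varphi$ and a set $H$ of hypotheses $(b,\psi)$, where $\psi$ is a formula and $b\in\{\mathsf t,\mathsf f\}$. It is *finite* if $H$ is finite.

- A word *respects* $H$ if all its suffixes satisfy the formulas tagged $\mathsf t$, and all its proper suffixes satisfy those tagged $\mathsf f$.
- A word *satisfies* $H\triangleright\varphi$ if it satisfies $\varphi$ or does not respect $H$.
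- A word *obeys* a sequent if all its suffixes satisfy it.
- A sequent $\sigma$ is *valid*, written $\mathcal S\models\sigma$, if all paths of $\mathcal S$ satisfy it.

These terms extend to sets of sequents. We identify $\varphi$ with $\emptyset\triangleright\varphi$, which gives the notion of validity of [13]. Hypotheses tagged $\mathsf f$ are the circular ones, available only after some progress.

Let $H^+$ be $H$ with every tag set to $\mathsf t$. We constantly use the following fact: if a word respects $H$, then its suffixes respect $H$ and its proper suffixes respect $H^+$.

The *reduction* $\bar w$ of a word $w$ keeps only the last occurrence of each letter.

**Lemma 1.** *A word $w$ obeys a sequent if and only if $\bar w$ does.*

*Proof.* Call a suffix of $w$ *principal* if its head does not occur again. The principal suffixes correspond, in order, to the suffixes of $\bar w$. Corresponding words have the same head and the same set of letters, so they satisfy the same formulas.

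If a suffix $v$ violates a formula, so does the principal suffix with the same head, which is a suffix of $v$. Hence a principal suffix respects $H$ exactly when its counterpart does, and the two satisfy the same sequents. Finally, if $v$ violates $H\triangleright\varphi$, then the principal suffix with the same head respects $H$ and violates $\varphi$. □

### 2.2 Components and Refinements

Following [13], $\mathcal S$ is a *component* of $\mathcal T$ if:

- its states and transitions belong to $\mathcal T$;
- it contains every transition of $\mathcal T$ between two of its states;
- transitions of $\mathcal T$ leave $S$ only from states that are final in $\mathcal S$.

Thus a non-final state of $\mathcal S$ has the same successors in both systems.

An *instrumentation* of $\mathcal S$ adds an auxiliary variable. Its state set is $S\times\mathbb N$. Its transitions are $(s,k)\to(t,h(s,t,k))$ for all $s\to t$ and all $k$, where $h$ is a fixed function. A *context* of $\mathcal S$ is a system having an instrumentation of $\mathcal S$ as a component. Its *projection* is the partial map $(s,k)\mapsto s$.

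For a partial map $f:T\rightharpoonup S$, put $f^{-1}(l\Rightarrow r)=(f^{-1}l\Rightarrow f^{-1}r)$, and extend this notation to sequents and sets. Let
$$\mathrm{Ax}(\mathcal S)=\bigl\{\,\{s\}\Rightarrow\partial\{s\}\setminus\{s\}\ \bigm|\ s\text{ is not final}\,\bigr\}.$$
These formulas are valid in $\mathcal S$, because a path from a non-final state must leave that state.

**Definition 2 (Refinement).** A partial map $f:\mathcal T\rightharpoonup\mathcal S$ between state sets is a *refinement* if $\mathcal T\models f^{-1}\mathrm{Ax}(\mathcal S)$.

**Lemma 2.** *The projection of a context of $\mathcal S$ is a refinement. So is the identity on $S$, when $\mathcal S$ is a component of $\mathcal T$.*

*Proof.* Let $s$ be non-final. In both cases the states of $f^{-1}\{s\}$ are non-final, and their successors lie in $f^{-1}\partial\{s\}$. A path starting in $f^{-1}\{s\}$ must leave that set, and it then enters $f^{-1}(\partial\{s\}\setminus\{s\})$. □

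**Example 1.** The system $\mathcal T$ of [13, Example 8] has a control variable $c\in\{c_0,c_1,c_2\}$ and variables $x,y,x_0,y_0\in\mathbb N$. It has four kinds of transitions:

1. from $c_0$ to $c_1$ if $x_0,y_0>0$, setting $x:=x_0$ and $y:=y_0$;
2. from $c_1$ to $c_1$ if $x<y$, setting $y:=y-x$;
3. from $c_1$ to $c_1$ if $y<x$, setting $x:=x-y$;
4. from $c_1$ to $c_2$ if $x=y$.

On the same states, let $\mathcal S_0$ have the transitions of kinds 1 and 4, $\mathcal S_1$ those of kind 2, and $\mathcal S_2$ those of kind 3. None is a component of $\mathcal T$. The guards are mutually exclusive, so the identity is a refinement from $\mathcal T$ to each of them.

**Definition 3 (Run).** A *run* of $\mathcal S$ is a word $s_0\cdots s_n$ such that, whenever $s_i$ is non-final, $s_i\to s_j$ for some $j>i$.

Paths are runs, and so are suffixes and concatenations of runs. For a word $u$ with head in $\operatorname{dom}f$, let $f(u)$ be obtained by erasing the letters outside $\operatorname{dom}f$ and applying $f$ to the others.

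**Lemma 3.**

1. *Runs obey all valid formulas. A word is a run if and only if it obeys $\mathrm{Ax}(\mathcal S)$.*
2. *Let $f:\mathcal T\rightharpoonup\mathcal S$ be a refinement, and let the head of $u$ be in $\operatorname{dom}f$. Then $u$ satisfies (obeys) $f^{-1}\sigma$ if and only if $f(u)$ satisfies (obeys) $\sigma$. If $u$ is a run, so is $f(u)$.*

*Proof.* (1) Start at the head of a run and repeatedly move to a later successor. This extracts a path with the same head, so the run satisfies every valid formula. The same applies to its suffixes. Conversely, a word obeying $\mathrm{Ax}(\mathcal S)$ meets Definition 3.

(2) Suffixes of $u$ with head outside $\operatorname{dom}f$ satisfy every formula $f^{-1}\psi$. The other suffixes correspond, in order, to those of $f(u)$, and satisfy $f^{-1}\psi$ exactly when their images satisfy $\psi$. This proves the first claim. If $u$ is a run, it obeys $f^{-1}\mathrm{Ax}(\mathcal S)$ by (1), so $f(u)$ obeys $\mathrm{Ax}(\mathcal S)$. □

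**Lemma 4.** *Let $w=s_0\cdots s_n$ be a repetition-free run of $\mathcal S$. Let $\mathcal L_w$ have state set $S$, the transitions $s_i\to s_{i+1}$, and a self-loop at each state outside $w$. Then its paths are the suffixes of $w$, and the reductions of its runs are suffixes of $w$. The identity $\mathcal L_w\to\mathcal S$ is a refinement.*

*Proof.* The description of the paths is immediate. They are runs of $\mathcal S$, so they satisfy $\mathrm{Ax}(\mathcal S)$. A run of $\mathcal L_w$ contains no state outside $w$, since its last occurrence would have no later successor. For $i<n$, the last occurrence of $s_i$ in a run precedes an occurrence of $s_{i+1}$. The reduction is therefore $s_k\cdots s_n$ for some $k$. □

## 3 A Proof System Complete under Hypotheses

For $m\subseteq S$, let $J_H(m)$ be the set of states $s$ with the following property:

> for every finite $E\subseteq S\setminus m$, there is $(\mathsf t,p\Rightarrow q)\in H$ with $s\in p\setminus q$ and $q\cap E=\emptyset$.

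These are states from which the hypotheses force a later visit to $m$. For finite $H$, the set $J_H(m)$ is just the union of the sets $p\setminus q$ with $(\mathsf t,p\Rightarrow q)\in H$ and $q\subseteq m$.

We write $\mathcal S\vdash\sigma$ if $\sigma$ has a finite proof by the rules of Figure 1. The essential addition to [13] is [Jmp], which obtains progress from the hypotheses.

$$\textsf{[Hyp]}\ \frac{}{H\triangleright\varphi}\ \text{ if }(\mathsf t,\varphi)\in H\qquad\quad\textsf{[Trv]}\ \frac{}{H\triangleright r\Rightarrow r}\qquad\quad\textsf{[Cof]}\ \frac{H\cup\{(\mathsf f,\varphi)\}\triangleright\varphi}{H\triangleright\varphi}$$

$$\textsf{[Str]}\ \frac{H\triangleright l'\Rightarrow r}{H\triangleright l\Rightarrow r}\ \text{ if }l\subseteq l'\qquad\quad\textsf{[Spl]}\ \frac{H\triangleright l_1\Rightarrow r\qquad H\triangleright l_2\Rightarrow r}{H\triangleright l_1\cup l_2\Rightarrow r}$$

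$$\textsf{[Stp]}\ \frac{H^+\triangleright\partial l\Rightarrow r}{H\triangleright l\Rightarrow r}\ \text{ if }l\text{ has no final state}\qquad\quad\textsf{[Jmp]}\ \frac{H^+\triangleright m\Rightarrow r}{H\triangleright l\Rightarrow r}\ \text{ if }l\subseteq J_H(m)$$

*Figure 1: The seven-rule proof system.*

**Soundness.** Each rule can be checked on its own.

**Lemma 5.** *Let $R$ be a suffix-closed set of runs. Each rule of Figure 1 preserves the property of being satisfied by all words of $R$.*

*Proof.* This is immediate for [Hyp], [Trv], [Str] and [Spl]. For the other rules, let $w\in R$ respect $H$.

For [Cof], use induction on the length of $w$. Its proper suffixes respect $H$, so they satisfy $\varphi$. Hence $w$ respects $H\cup\{(\mathsf f,\varphi)\}$, and the premise applies.

For [Stp], suppose that the head of $w$ is in $l$. Since $w$ is a run, some proper suffix starts in $\partial l$. This suffix respects $H^+$, so it meets $r$ by the premise.

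For [Jmp], suppose that the head $s$ is in $l$. As before, it suffices to find a proper suffix starting in $m$. If there is none, the finite set $E$ of letters after the head is disjoint from $m$. Then some $(\mathsf t,p\Rightarrow q)\in H$ has $s\in p\setminus q$ and $q\cap E=\emptyset$. Thus $w$ violates $p\Rightarrow q$, a contradiction. □

**Theorem 1 (Soundness).** *If $\mathcal S\vdash\sigma$, then all runs of $\mathcal S$ satisfy $\sigma$, and $\mathcal T\models f^{-1}\sigma$ for every refinement $f:\mathcal T\rightharpoonup\mathcal S$.*

*Proof.* Apply Lemma 5 to the set of all runs, and then Lemma 3(2). Paths with head outside $\operatorname{dom}f$ satisfy $f^{-1}\sigma$ trivially. □

**Completeness.** We first reduce provability to an invariance property. Let $N(m)$ be the set of non-final states whose successors all lie in $m$, and put $P_H(m)=N(m)\cup J_H(m)$.

**Lemma 6.** *If $l\subseteq r\cup P_H(m)$ and $m\subseteq r\cup P_{H^+}(m)$, then $\mathcal S\vdash H\triangleright l\Rightarrow r$.*

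*Proof.* Whenever $k\subseteq r\cup P_K(m)$, the sequent $K\triangleright k\Rightarrow r$ is derivable from $K^+\triangleright m\Rightarrow r$. Indeed, [Str] and [Spl] leave three goals, with left-hand sides $r$, $N(m)$ and $J_K(m)$. The first follows by [Trv]. The second follows by [Stp] and [Str], since $\partial N(m)\subseteq m$. The third follows by [Jmp].

Apply this with $K=H^+\cup\{(\mathsf f,m\Rightarrow r)\}$ and $k=m$. The premise holds by [Hyp], and [Cof] then gives $H^+\triangleright m\Rightarrow r$. Now apply it with $K=H$ and $k=l$. □

**Example 2.** Continue Example 1. Let $I$ be the assertion $c=c_1\wedge\gcd(x,y)=\gcd(x_0,y_0)$. The formulas
$$\psi_1:\ (I\wedge x<y)\Rightarrow(I\wedge y\le x),\qquad \psi_2:\ (I\wedge y<x)\Rightarrow(I\wedge x\le y)$$
are valid in $\mathcal S_1$ and $\mathcal S_2$, respectively. The correctness of the algorithm is the formula
$$\varphi_{\gcd}:\ (c=c_0\wedge x_0>0\wedge y_0>0)\Rightarrow(c=c_2\wedge x=y=\gcd(x_0,y_0)).$$
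Write it as $l\Rightarrow r$, and take $H=\{(\mathsf f,\psi_1),(\mathsf f,\psi_2)\}$ and $m=I\cup r$. In $\mathcal S_0$, the sets $l$ and $I\wedge x=y$ lie in $N(m)$, while $I\wedge x\ne y$ lies in $J_{H^+}(m)$. Lemma 6 gives $\mathcal S_0\vdash H\triangleright\varphi_{\gcd}$. The proof uses the two loops only through their specifications.

A *tour* is a concatenation of one or more paths.

**Lemma 7.** *If every tour satisfies $H\triangleright l\Rightarrow r$, then $\mathcal S\vdash H\triangleright l\Rightarrow r$.*

*Proof.* Let $Z$ be the set of heads of tours that avoid $r$ and respect $H^+$. For $z\in Z$, let $w_z$ be such a tour with head $z$. Put $m=S\setminus Z$.

Let $K\in\{H,H^+\}$. We claim that every $s\notin r\cup P_K(m)$ is the head of a tour that avoids $r$ and respects $K$.

Since $s\notin J_K(m)$, some finite set $E=\{z_1,\dots,z_k\}\subseteq Z$ meets $q$ whenever $(\mathsf t,p\Rightarrow q)\in K$ and $s\in p\setminus q$. Since $s\notin N(m)$, either $s$ is final or it has a successor $t\in Z$. Set
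$$w=s\,w_t\,w_{z_1}\cdots w_{z_k},$$
omitting $w_t$ if $s$ is final. This is a tour avoiding $r$.

Every proper suffix of $w$ begins with a suffix of some $w_z$, which satisfies all formulas of $H$. Appending letters preserves the satisfaction of a formula. By the choice of $E$, the word $w$ itself satisfies the formulas tagged $\mathsf t$ in $K$. This proves the claim.

For $K=H^+$, the claim gives $s\in Z$, so $m\subseteq r\cup P_{H^+}(m)$. For $K=H$, the claim and the assumption give $s\notin l$, so $l\subseteq r\cup P_H(m)$. Lemma 6 concludes. □

Every tour can be isolated in a context.

**Lemma 8.** *For every tour $w$, there are a context $\mathcal T$ with projection $f$ and a repetition-free word $u$ with head in $\operatorname{dom}f$, such that $f(u)=w$ and the paths of $\mathcal T$ are exactly the suffixes of $u$.*

*Proof.* Let $w=s_0\cdots s_n$. Instrument $\mathcal S$ by setting $h(s,t,k)=k+1$ if $k<n$ and $(s,t)=(s_k,s_{k+1})$, and $h(s,t,k)=n+1$ otherwise. Add a new state $\omega$ with a self-loop. Treat each final state $(s,k)$ of the instrumentation as follows:

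- if $k<n$ and $s=s_k$, add a new state $e_k$ and transitions $(s_k,k)\to e_k\to(s_{k+1},k+1)$;
- if $(s,k)=(s_n,n)$, add nothing;
- otherwise, add $(s,k)\to\omega$.

The result is a context whose only final state is $(s_n,n)$. For $k<n$, the unique predecessor of $(s_{k+1},k+1)$ is $e_k$ if $s_k$ is final, and $(s_k,k)$ otherwise. The unique predecessor of $e_k$ is $(s_k,k)$, and $(s_0,0)$ has none. Take for $u$ the path from $(s_0,0)$. □

**Theorem 2 (Completeness under hypotheses).** *For every $\mathcal S$ and every sequent $\sigma=H\triangleright\varphi$, the following are equivalent:*

- (a) *$\mathcal S\vdash\sigma$;*
- (b) *every run of $\mathcal S$ satisfies $\sigma$;*
- (c) *$\mathcal T\models f^{-1}\sigma$ for every refinement $f:\mathcal T\rightharpoonup\mathcal S$;*
- (d) *$\mathcal T\models f^{-1}\sigma$ for every context $\mathcal T$ of $\mathcal S$, with projection $f$.*

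*If all tags in $H$ are $\mathsf t$, the condition $\mathcal T\models f^{-1}\sigma$ in (c) and (d) can be replaced by: if the formulas of $f^{-1}H$ are valid in $\mathcal T$, then so is $f^{-1}\varphi$.*

*Proof.* Theorem 1, Lemma 3(2) and Lemma 2 give (a)⟹(b)⟹(c)⟹(d). If (a) fails, Lemma 7 provides a tour violating $\sigma$. In the context of Lemma 8, the path $u$ violates $f^{-1}\sigma$, so (d) fails.

The alternative condition follows from $\mathcal T\models f^{-1}\sigma$, because suffixes of paths are paths. If all tags are $\mathsf t$, it also fails in the context just used: all paths there are suffixes of $u$, so the hypotheses are valid. □

For $H=\emptyset$, Lemma 3(1) shows that $\mathcal S\vdash\varphi$ if and only if $\mathcal S\models\varphi$. This is completeness in the sense of [13].

**Compositionality.** Refinement is exactly the condition under which results can be moved to another system.

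**Theorem 3 (Compositionality with respect to transition systems).** *For a partial map $f:\mathcal T\rightharpoonup\mathcal S$, the following are equivalent:*

- (a) *$f$ is a refinement;*
- (b) *$\mathcal S\vdash\sigma$ implies $\mathcal T\vdash f^{-1}\sigma$, for all sequents $\sigma$;*
- (c) *$\mathcal S\models\varphi$ implies $\mathcal T\models f^{-1}\varphi$, for all formulas $\varphi$.*

*Proof.* (a)⟹(b) follows from Theorem 2(b) and Lemma 3(2). Condition (c) is the case of (b) without hypotheses. Applying (c) to $\mathrm{Ax}(\mathcal S)$ gives (a). □

**Theorem 4 (Compositionality with respect to formulas).** *Let $(\varphi_i)_{i\in A}$ be any family of formulas over $\mathcal T$, and let $<$ be a well-founded relation on $A$. Suppose that, for each $i$, we have a refinement $f_i:\mathcal T\rightharpoonup\mathcal S_i$ and $\mathcal S_i\vdash\sigma_i$, where $f_i^{-1}\sigma_i=H_i\triangleright\varphi_i$ and*
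$$H_i\subseteq H\cup\{(\mathsf f,\varphi_j)\mid j\in A\}\cup\{(\mathsf t,\varphi_j)\mid j<i\}.$$
*Then $\mathcal T\vdash H\triangleright\varphi_i$ for every $i$.*

*Proof.* By Theorems 3 and 2, the runs of $\mathcal T$ satisfy each $H_i\triangleright\varphi_i$. We show that every run $w$ respecting $H$ satisfies $\varphi_i$, by induction on its length and then on $i$. By induction, its proper suffixes satisfy all $\varphi_j$, and $w$ satisfies $\varphi_j$ for $j<i$. So $w$ respects $H_i$ and satisfies $\varphi_i$. Theorem 2 concludes. □

Theorem 10 of [13] corresponds to two components and an empty relation $<$.

## 4 A Proof System Complete for Finite Composition Rules

A *finite composition rule* consists of a finite set $\Sigma$ of finite sequents, its premises, and a finite sequent $\sigma$, its conclusion. The premises stand for facts established on parts of a system whose transitions are no longer available. The known part is $\mathcal S$, which may have no transitions at all.

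We say that $\sigma$ is *derivable from $\Sigma$* if it has a finite proof by the rules of Figures 1 and 2, with the members of $\Sigma$ as extra axioms.

$$\textsf{[Tra]}\ \frac{H\triangleright l\Rightarrow m\qquad H\triangleright m\Rightarrow r}{H\triangleright l\Rightarrow r}\qquad\quad\textsf{[Clr]}\ \frac{H'\triangleright\varphi}{H\triangleright\varphi}\ \text{ if }H'\subseteq H$$

$$\textsf{[Cut]}\ \frac{H\triangleright\psi\qquad H\cup\{(\mathsf t,\psi)\}\triangleright\varphi}{H\triangleright\varphi}\qquad\quad\textsf{[Cut}^+\textsf{]}\ \frac{H^+\triangleright\psi\qquad H\cup\{(\mathsf f,\psi)\}\triangleright\varphi}{H\triangleright\varphi}$$

$$\textsf{[Lin]}\ \frac{H\cup\{(\mathsf t,p\Rightarrow q)\}\triangleright\varphi\qquad H\cup\{(\mathsf t,q\Rightarrow p)\}\triangleright\varphi}{H\triangleright\varphi}$$

*Figure 2: Additional rules for composing proofs.*

**Soundness.** The argument of Section 3 extends to the new rules.

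**Lemma 9.** *Lemma 5 also holds for the rules of Figure 2.*

*Proof.* Let $w\in R$ respect $H$. The case of [Clr] is immediate. For [Tra], if the head is in $l$, the first premise gives a suffix starting in $m$, to which the second premise applies. The first premise of [Cut] shows that all suffixes of $w$ satisfy $\psi$, and that of [Cut⁺] shows that all proper suffixes do. In both cases the second premise then applies.

For [Lin], every word obeys $p\Rightarrow q$ or $q\Rightarrow p$. If it has no letter in $p\cup q$, it obeys both. Otherwise, consider its last such letter. The word obeys $p\Rightarrow q$ if this letter is in $q$, and $q\Rightarrow p$ if it is in $p$. □

By Theorem 2, the five rules can therefore be eliminated from any proof without extra axioms.

**Completeness.** We need the derived rule
$$\textsf{[Prg]}\ \frac{H\triangleright l\Rightarrow m\qquad H^+\triangleright m\Rightarrow r}{H\triangleright l\Rightarrow r}\ \text{ if }l\cap m=\emptyset.$$
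To derive it, put $K=H\cup\{(\mathsf t,l\Rightarrow m)\}$. Then $l\subseteq J_K(m)$, so [Clr] and [Jmp] turn the second premise into $K\triangleright l\Rightarrow r$. Finish with [Cut].

The idea of the next proof is to use [Lin] to fix the order in which assertions hold for the last time. Each order incompatible with a premise is then refuted by [Cof].

**Lemma 10.** *Let $(\Sigma,\sigma)$ be a finite composition rule. If every run obeying $\Sigma$ satisfies $\sigma$, then $\sigma$ is derivable from $\Sigma$.*

*Proof.* Write $\sigma=H\triangleright l\Rightarrow r$. Let $B$ be the finite Boolean algebra generated by the sets occurring in $\Sigma$ and $\sigma$. Add to $\Sigma$ the finitely many formulas over $B$ that are valid in $\mathcal S$. They are provable by Theorem 2, so derivability is unchanged, and the assumption still holds.

All formulas below are over $B$, and [Clr] is used tacitly. To derive a goal $p\Rightarrow q$, it suffices by [Spl] to derive $a\Rightarrow q$ for each atom $a\subseteq p$. If $p$ is empty, [Trv] and [Str] suffice.

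*Ordering the atoms.* Apply [Lin] to every pair of distinct atoms. On each branch, the new hypotheses form a tournament, and every finite tournament has a Hamiltonian path [11]. It therefore suffices, for each enumeration $a_1,\dots,a_n$ of the atoms, to derive $H\cup L\triangleright l\Rightarrow r$, where
$$L=\{(\mathsf t,a_{j+1}\Rightarrow a_j)\mid 1\le j<n\}.$$
Choose $x_j\in a_j$. Let $w_j=x_j\cdots x_1$, and let $\beta_j$ be the formula $a_j\Rightarrow\emptyset$. We establish four facts. In the first three, $K$ is any set of hypotheses containing $L$.

**(i)** *If $a_i\subseteq p$ and $w_i$ satisfies $p\Rightarrow q$, then $K\triangleright a_i\Rightarrow q$ is derivable.*

For every $j\le i$, the rules [Trv], [Hyp] and [Tra] give $K\triangleright a_i\Rightarrow a_j$. Some such $j$ has $a_j\subseteq q$. Conclude by [Trv], [Str] and [Tra].

**(ii)** *Suppose that $i\ge j$ and $K\triangleright\beta_j$ is derivable, or that $i>j$ and $K^+\triangleright\beta_j$ is derivable. Then $K\triangleright a_i\Rightarrow q$ is derivable for every $q$.*

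Combine $K\triangleright a_i\Rightarrow a_j$ with $\beta_j$, by [Tra] in the first case and by [Prg] in the second. Then apply [Tra] with $\emptyset\Rightarrow q$.

**(iii)** *If $w_j$ violates $\psi$ and $K\cup\{(\mathsf f,\beta_j)\}\triangleright\psi$ is derivable, then so is $K\triangleright\beta_j$.*

Write $\psi=p\Rightarrow q$ and $M=K\cup\{(\mathsf f,\beta_j)\}$. Then $a_j\subseteq p$, and $q$ is a union of atoms $a_i$ with $i>j$. By [Str], we obtain $M\triangleright a_j\Rightarrow q$. By [Hyp], we obtain $M^+\triangleright\beta_j$, and hence $M^+\triangleright q\Rightarrow\emptyset$ by (ii). Since $a_j\cap q=\emptyset$, [Prg] gives $M\triangleright\beta_j$. Apply [Cof].

**(iv)** *If $w_j$ violates a sequent $H'\triangleright\psi$ of $\Sigma$, then $L\triangleright\beta_j$ is derivable.*

Put $M=L\cup\{(\mathsf f,\beta_j)\}$, so that $M^+\triangleright\beta_j$ holds by [Hyp]. Let $(b,p\Rightarrow q)\in H'$. We derive $p\Rightarrow q$ under $M$ if $b=\mathsf t$, and under $M^+$ if $b=\mathsf f$.

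Take an atom $a_i\subseteq p$. If $w_i$ satisfies $p\Rightarrow q$, use (i). Otherwise, since $w_j$ respects $H'$, we have $i>j$ when $b=\mathsf t$, and $i\ge j$ when $b=\mathsf f$. In both cases (ii) applies.

The axiom $H'\triangleright\psi$ gives $M\cup H'\triangleright\psi$. The rules [Cut] and [Cut⁺] now remove the members of $H'$ one by one, leaving $M\triangleright\psi$. As $w_j$ violates $\psi$, (iii) proves (iv).

*Deriving the goal.* Put $K=H\cup L$ and take an atom $a_k\subseteq l$. We derive $K\triangleright a_k\Rightarrow r$, distinguishing three cases.

*Case 1: $w_k$ satisfies $l\Rightarrow r$.* Use (i).

*Case 2: $w_k$ does not respect $H$.* There are $(b,\psi)\in H$ and $j\le k$ such that $w_j$ violates $\psi$, with $j<k$ if $b=\mathsf f$. By [Hyp] and (iii), we derive $K\triangleright\beta_j$ if $b=\mathsf t$, and $K^+\triangleright\beta_j$ if $b=\mathsf f$. Conclude by (ii).

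*Case 3: $w_k$ violates $\sigma$.* By (iv) and (ii), it suffices to show that $w_k$ does not obey $\Sigma$. Suppose that it does.

For $j\le k$, the word $w_j$ violates $a_j\Rightarrow\bigcup_{i>j}a_i$. This formula is therefore not in $\Sigma$, so it is not valid. Hence some path $\pi_j$ of $\mathcal S$ starts in $a_j$ and stays in $a_1\cup\dots\cup a_j$.

Consider the run $v=\pi_k\cdots\pi_1$. Replacing each letter by the representative of its atom does not affect sequents over $B$. The resulting word has reduction $w_k$, because the last visit to $a_j$ occurs in $\pi_j$. By Lemma 1, $v$ obeys $\Sigma$ but does not obey $\sigma$. Some suffix of $v$ is then a run that obeys $\Sigma$ and violates $\sigma$, contrary to the assumption. □

**Theorem 5 (Completeness for finite composition rules).** *For every $\mathcal S$ and every finite composition rule $(\Sigma,\sigma)$, the following are equivalent:*

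- (a) *$\sigma$ is derivable from $\Sigma$;*
- (b) *every run of $\mathcal S$ obeying $\Sigma$ satisfies $\sigma$;*
- (c) *for every refinement $f:\mathcal T\rightharpoonup\mathcal S$, if $\mathcal T\models f^{-1}\Sigma$ then $\mathcal T\models f^{-1}\sigma$;*
- (d) *for every refinement $f:\mathcal T\rightharpoonup\mathcal S$, if $\mathcal T\vdash f^{-1}\Sigma$ then $\mathcal T\vdash f^{-1}\sigma$.*

We call a rule *correct* if it satisfies (c).

*Proof.* The runs obeying $\Sigma$ form a suffix-closed set, so Lemmas 5 and 9 give (a)⟹(b). Lemma 10 is the converse.

Assume (b), and let $u$ be a run of $\mathcal T$ that obeys $f^{-1}\Sigma$. If its head is in $\operatorname{dom}f$, then $f(u)$ is a run obeying $\Sigma$, and $u$ satisfies $f^{-1}\sigma$ by Lemma 3(2). Otherwise $u$ satisfies $f^{-1}\sigma$ trivially. Applied to paths, this gives (c). Applied to all runs, it gives (d) by Theorem 2.

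Conversely, let $w$ be a run obeying $\Sigma$. By Lemmas 1 and 3(1), so is $\bar w$. By Lemma 4, Lemma 1 and Theorem 2, every sequent $\tau$ satisfies
$$\mathcal L_{\bar w}\models\tau\iff w\text{ obeys }\tau\iff\mathcal L_{\bar w}\vdash\tau.$$
Either (c) or (d), applied to the identity $\mathcal L_{\bar w}\to\mathcal S$, now shows that $w$ satisfies $\sigma$. □

The theorem also covers rule schemes whose assertions are Boolean combinations of finitely many variables. Take for $\mathcal S$ the set of truth assignments, with no transitions. An interpretation of the variables in any system $\mathcal T$ is a total map $\mathcal T\to\mathcal S$, and every such map is a refinement. The converse direction above uses only total maps. Hence a scheme is derivable if and only if it is correct in all transition systems under all interpretations.

**Necessity of linearity.** Theorem 5 fails without [Lin]. Let $\mathcal S$ have two states $x,y$ and no transitions. Call $H\triangleright l\Rightarrow r$ *good* if $l\subseteq r$, or if some $(\mathsf t,p\Rightarrow q)\in H$ has $p\not\subseteq q$.

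The other eleven rules preserve goodness. For [Stp], the set $l$ is empty. For [Jmp], a nonempty $l$ requires such a hypothesis. The remaining cases are immediate.

However, [Lin] derives $\{x\}\Rightarrow\emptyset$, which is not good, from the two good sequents that have this conclusion under $(\mathsf t,\{x\}\Rightarrow\{y\})$ and under $(\mathsf t,\{y\}\Rightarrow\{x\})$.

## 5 The Greatest Compositional Extension

The third system of [13] derives judgements $\mathcal S,G\Vvdash(b,\varphi)$, with a tag on the conclusion. Its usable hypotheses all carry the same tag, so we regard $G$ as a set of formulas. It has the rules [Trv], [Str], [Spl], [Tra] and [Clr], each with a common tag $b$ on premises and conclusion. Its four other rules are:

- [Hyp]: $G\Vvdash(\mathsf t,\varphi)$ if $\varphi\in G$.
- [Stp]: from $G\Vvdash(\mathsf t,\partial l\Rightarrow r)$ infer $G\Vvdash(b,l\Rightarrow r)$, if $l$ has no final state.
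- [Cut]: from $G\Vvdash(\mathsf f,\psi)$ and $G\cup\{\psi\}\Vvdash(b,\varphi)$ infer $G\Vvdash(b,\varphi)$.
- [Cof]: from $G\cup\{\varphi\}\Vvdash(\mathsf f,\varphi)$ infer $G\Vvdash(b,\varphi)$.

We use its completeness theorem [13, Theorem 8]: $\mathcal S\models\varphi$ implies $\mathcal S,\emptyset\Vvdash(\mathsf f,\varphi)$. The judgement $G\Vvdash(b,\varphi)$ corresponds to our sequent $G^b\triangleright\varphi$, where $G^b=\{b\}\times G$.

**Incompleteness.** A *ranking* is a map $\rho:S\to\mathbb N\cup\{\infty\}$ such that every non-final state of finite rank has a successor of smaller rank. Let $\rho(p)$ be the least rank in $p$. Define $v(l\Rightarrow r)=\rho(l)$ if $\rho(l)<\rho(r)$, and $v(l\Rightarrow r)=\infty$ otherwise. Let $v(G)$ be the least value of $v$ on $G$. Empty minima are $\infty$.

**Lemma 11.** *For every ranking, $\mathcal S,G\Vvdash(\mathsf t,\varphi)$ implies $v(\varphi)\ge v(G)$, and $\mathcal S,G\Vvdash(\mathsf f,\varphi)$ implies $v(\varphi)\ge v(G)+1$.*

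*Proof.* We use induction on proofs. The cases [Hyp], [Trv] and [Clr] are immediate.

For [Str], [Spl] and [Tra], if the conclusion has a finite value $\rho(l)$, then some premise has value at most $\rho(l)$. For [Tra], this is the first premise if $\rho(l)<\rho(m)$, and the second otherwise.

For [Stp], a finite value of the conclusion gives $\rho(\partial l)<\rho(l)<\rho(r)$. The premise thus has a strictly smaller value.

For [Cut], the first premise gives $v(G\cup\{\psi\})=v(G)$. For [Cof], the inequality $v(\varphi)\ge\min(v(G),v(\varphi))+1$ implies $v(\varphi)\ge v(G)+1$. □

**Example 3.** In the system $\mathcal S_0$ of Example 2, give rank $0$ to the states of $I\wedge x\ne y$, which are final. Give rank $1$ to the states of $l$ with $x_0\ne y_0$, and rank $\infty$ to all others. Then $v(\psi_1)=v(\psi_2)=\infty$ and $v(\varphi_{\gcd})=1$. Hence $\mathcal S_0,\{\psi_1,\psi_2\}\Vvdash(b,\varphi_{\gcd})$ fails for both tags, although Example 2 proves the corresponding sequent for $b=\mathsf f$.

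**Maximality.** An *extension* is a family of relations $\mathcal S,G\Vdash(b,\varphi)$, for all systems $\mathcal S$ and finite sets $G$, that is closed under the nine rules of $\Vvdash$.

- It is *sound* if $\mathcal S,\emptyset\Vdash(b,\varphi)$ implies $\mathcal S\models\varphi$.
- It is *compositional* if $\mathcal S,G\Vdash(b,\varphi)$ implies $\mathcal T,f^{-1}G\Vdash(b,f^{-1}\varphi)$ for every context $\mathcal T$ of $\mathcal S$, with projection $f$.

**Theorem 6 (Maximality).** *The relation $\mathcal S\vdash G^b\triangleright\varphi$, for finite $G$, is the greatest sound and compositional extension. It strictly contains $\Vvdash$.*

*Proof.* It is sound and compositional by Theorems 1 and 3 and Lemma 2. Seven of the nine rules translate into instances of rules in Figures 1 and 2, and are therefore admissible. For [Cut] and [Cof], use Theorem 2(b). If a run respects $G^b$, all its suffixes respect $G^{\mathsf f}$. In [Cut], they therefore all satisfy $\psi$, and the second premise applies. In [Cof], our own rule gives $G^{\mathsf f}\triangleright\varphi$, which implies $G^b\triangleright\varphi$. So the relation contains $\Vvdash$, and strictly so by Example 3.

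Now let $\Vdash$ be a sound and compositional extension. Suppose that $\mathcal S,G\Vdash(b,\varphi)$ but $\mathcal S\nvdash G^b\triangleright\varphi$. By Lemmas 7 and 8 and compositionality, we may replace $\mathcal S$ by a context. We may thus assume that its paths are the suffixes of one repetition-free word $u$ violating $G^b\triangleright\varphi$. Write $\varphi=l\Rightarrow r$, and let $s\in l$ be the head of $u$.

Every valid formula $\chi$ satisfies $G\Vdash(\mathsf f,\chi)$, by the completeness of $\Vvdash$ and [Clr]. We claim that $G\Vdash(\mathsf f,\psi)$ for each $\psi=p\Rightarrow q$ in $G$.

- If $b=\mathsf t$, then $u$ obeys $\psi$, so $\psi$ is valid.
- If $b=\mathsf f$, then $p\setminus\{s\}\Rightarrow q$ is valid, because the proper suffixes of $u$ satisfy $\psi$. The formula $r\Rightarrow q$ is also valid, because no path starts in $r$. From $G\Vdash(\mathsf f,l\Rightarrow r)$, the rules [Str] and [Tra] give $G\Vdash(\mathsf f,\{s\}\Rightarrow q)$. The claim follows by [Spl] and [Str].

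Take $\psi\in G$ and put $G'=G\setminus\{\psi\}$. The claim and [Cof] give $G'\Vdash(\mathsf f,\psi)$. By [Cut], every judgement under $G$ then holds under $G'$, including those of the claim. Repeating this step empties $G$ and gives $\emptyset\Vdash(b,\varphi)$. This contradicts soundness, since the path $u$ violates $\varphi$. □

## 6 Two Lower Bounds

Theorem 2(d) uses an auxiliary variable, and Lemma 10 uses a large case analysis. The following result helps to explain both.

**Theorem 7.** *Consider finite transition systems and finite sequents, with all sets listed explicitly.*

1. *It is coNP-hard to decide whether $\varphi$ is valid in every system that has $\mathcal S$ itself as a component and validates $G$. This property does not imply $\mathcal S\vdash G^{\mathsf t}\triangleright\varphi$.*
2. *It is coNP-complete to decide whether a finite composition rule is correct.*

*Proof.* Fix a propositional formula in conjunctive normal form, and view its clauses as sets of literals. In both parts $z$ is an extra state and $\varphi$ is $\{z\}\Rightarrow\emptyset$.

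(1) The states are $z$, the literals, and a state $e_X$ for each variable $X$. The transitions are $X\to e_X$ and $\neg X\to e_X$. Let $G$ contain $\{z\}\Rightarrow C$ for each clause $C$.

Suppose that a system with this component validates $G$ but not $\varphi$. It has a path from $z$, and hence a repetition-free one. This path meets every clause. It cannot contain both $X$ and $\neg X$, since each is followed by $e_X$. So the formula is satisfiable.

Conversely, given true literals $\lambda_1,\dots,\lambda_n$ of a satisfying assignment, add new states $d_i$ and transitions forming
$$z\to d_1\to\lambda_1\to e_{X_1}\to d_2\to\cdots\to\lambda_n\to e_{X_n}.$$
This system has $\mathcal S$ as a component, and it validates $G$ but not $\varphi$.

In particular, the property holds for $X\wedge\neg X$. Yet the run with letters $z,X,e_X,\neg X,e_X$ violates $G^{\mathsf t}\triangleright\varphi$.

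(2) By Theorem 5 and Lemma 1, a rule is incorrect exactly when some repetition-free run obeys $\Sigma$ and violates $\sigma$. This gives membership in coNP.

For hardness, take $z$ and the literals as states, with no transitions. Let $\psi_\lambda$ be $\{\lambda\}\Rightarrow\{\neg\lambda\}$. Each clause $C$ gives a premise $\{(\mathsf t,\psi_\lambda)\mid\lambda\in C\}\triangleright\varphi$, and the conclusion is $\varphi$.

Suppose that a word with head $z$ obeys the premises. For each clause $C$, it fails to obey $\psi_\lambda$ for some $\lambda\in C$. By the proof of Lemma 9, it cannot fail for two opposite literals. So the formula is satisfiable. Conversely, $z$ followed by the true literals of a satisfying assignment obeys the premises and violates $\varphi$. □

## 7 Conclusions and Future Work

We have strengthened the completeness and compositionality theorems of [13]. Completeness now holds under arbitrary hypotheses, with respect to refinements or contexts, and it extends to all finite composition rules. For finite sets of hypotheses, no sound extension of the system of [13] that is compositional with respect to contexts proves more. Among the systems of [13], greater compositionality came with harder soundness proofs. Here soundness is checked rule by rule, with a single induction on the length of a word.

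The results have not been mechanised, and doing so in Coq or Isabelle/HOL is a natural next step. It also remains to find a useful complete calculus for components without auxiliary variables, subject to Theorem 7(1), and to treat parallel composition.

## References

1. M. Abadi, L. Lamport. The existence of refinement mappings. *Theoretical Computer Science* 82(2), 1991.
2. M. Abadi, L. Lamport. Conjoining specifications. *ACM TOPLAS* 17(3), 1995.
3. M. Dummett. A propositional calculus with denumerable matrix. *Journal of Symbolic Logic* 24(2), 1959.
4. C.-K. Hur, G. Neis, D. Dreyer, V. Vafeiadis. The power of parameterization in coinductive proof. *POPL*, 2013.
5. D. Kozen, J. Tiuryn. On the completeness of propositional Hoare logic. *Information Sciences* 139, 2001.
6. B. Korte, L. Lovász, R. Schrader. *Greedoids*. Springer, 1991.
7. K. L. McMillan. Circular compositional reasoning about liveness. *CHARME*, 1999.
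8. R. H. Möhring, M. Skutella, F. Stork. Forcing relations for AND/OR precedence constraints. *SODA*, 2000.
9. B. Moore, L. Peña, G. Roşu. Program verification by coinduction. *ESOP*, 2018.
10. S. Owicki, D. Gries. An axiomatic proof technique for parallel programs I. *Acta Informatica* 6, 1976.
11. L. Rédei. Ein kombinatorischer Satz. *Acta Litterarum ac Scientiarum Szeged* 7, 1934.
12. G. Roşu. Finite-trace linear temporal logic: coinductive completeness. *RV*, LNCS 10012, 2016.
13. V. Rusu, D. Nowak. (Co)inductive proof systems for compositional proofs in reachability logic. *FROM*, 2019, arXiv:1909.01744. Journal version: *Journal of Logical and Algebraic Methods in Programming* 118, 2021.
14. A. Ştefănescu, Ş. Ciobâcă, R. Mereuta, B. Moore, T. F. Şerbănuţă, G. Roşu. All-path reachability logic. *Logical Methods in Computer Science* 15(2), 2019.
15. H. Yoshikawa, H. Hirai, K. Makino. A representation of antimatroids by Horn rules and its application to educational systems. *Journal of Mathematical Psychology* 77, 2017, arXiv:1508.05465.
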